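\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\title[Wavelet magnitudes and phases under non-Gaussian noise]{On the Independence of Analytic Wavelet Magnitudes and Phases under Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For stationary Gaussian noise, the magnitude of the analytic wavelet transform at one time-scale point is independent of its phase at any other. We study how much of this property can be kept for white L\'evy noise with finite mean. Given any finite set of time-scale points, we construct a bounded continuous analytic wavelet for which, under every such noise, the phases at these points are independent, uniform, and jointly independent of all the magnitudes there. The wavelet is rough, and we do not require its spectrum to be unimodal. Two impossibility results limit further improvement. For every bounded continuous analytic wavelet, even pairwise independence on the dyadic grid forces the noise to be Gaussian. If the wavelet also has half a derivative in $L^2$ and the noise has finite variance, circular symmetry of one coefficient forces the same conclusion. For finite-variance moving averages of L\'evy noise, this last obstruction applies to every analytic wavelet, at almost every scale where the coefficient is nonzero.
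\end{abstract}

\maketitle

\section{Introduction}

The analytic wavelet transform (AWT) assigns to a real signal a complex number $W(t,s)$ at each time $t$ and scale $s$. Its magnitude $|W(t,s)|$ and phase $\Theta(t,s)$ describe the local oscillation of the signal \cite{LO}. Dependence between the phase at a coarse scale and the magnitude at a fine scale is called phase-amplitude coupling, and it is widely measured in neural recordings \cite{Tort}. To interpret such a measurement, one needs to know how much coupling is produced by noise alone.

Liu, Sheu and Wu \cite{LSW} studied this question for stationary Gaussian noise. They showed that the coefficients are jointly circularly symmetric, that each phase is uniform, and that $|W(t_1,s_1)|$ is independent of $\Theta(t_2,s_2)$ \cite[Lemma 1, Corollaries 2 and 7]{LSW}. They noted that this pairwise statement does not give joint independence. For non-Gaussian noise they obtained an asymptotic approximation, and they listed more general noise models as a topic for further work. Narrow-band non-Gaussian signals are known to be circular up to a finite order of moments \cite{Pic}, and sharp transients are known to produce spurious coupling in practice \cite{KTK}. These facts leave open whether a suitable wavelet can remove the coupling exactly.

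In this work, we answer that question for white L\'evy noise with finite mean, which is the innovation in the sparse signal models of \cite{UTS}. First, for any finite set of time-scale points, we construct one bounded continuous analytic wavelet that makes the phases i.i.d.\ uniform and independent of the entire magnitude vector, for all such noises at once. On a finite set, therefore, the Gaussian hypothesis can be dropped and pairwise independence can be upgraded to joint independence. Second, we show that no bounded continuous analytic wavelet achieves even pairwise independence on the dyadic grid, for any one non-Gaussian noise in this class. In fact, a large magnitude at a fine scale almost determines the phase at a coarse scale, modulo $\pi$. Third, we show that our wavelet has to be rough, and we deduce an obstruction for colored noise that needs no regularity of the wavelet.

The first result asks for a holomorphic curve whose boundary distribution is invariant under a torus. Its closest predecessors come from function theory on the disk. In solving a problem of Rudin, Sundberg \cite{Sun} and Bishop \cite{Bis} constructed bounded holomorphic functions of nonconstant boundary modulus with a rotation-invariant boundary distribution. Fu, Guo, Li and Qiu \cite{FGLQ} recently constructed two independent inner functions. In our problem, the $n$ coordinates of the curve cannot be chosen separately, because they are prescribed translates and dilates of a single integrable function. On the other hand, the line has infinite measure, and our method depends on this.

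Section \ref{sec:pre} introduces the noise model. Section \ref{sec:main} states the results, which are summarized in Table \ref{tab}. Section \ref{sec:con} lists what remains open, and the proofs are collected in Section \ref{sec:proofs}.

\begin{table}[ht]
\small
\begin{tabular}{llll}
\toprule
Points & Wavelet & Conclusion & Result\\
\midrule
any finite set & suitably chosen & joint independence & Prop.~\ref{p:exist}\\
dyadic grid & every & pairwise independence fails & Cor.~\ref{c:dyadic}\\
one point & every, in $H^{1/2}$ & not circular (finite variance) & Cor.~\ref{c:color}\\
\bottomrule
\end{tabular}
\medskip
\caption{Results for non-Gaussian white L\'evy noise with finite mean and bounded continuous analytic wavelets.}\label{tab}
\end{table}

\section{Preliminary}\label{sec:pre}

We write $\widehat\psi(\omega)=\int_\R e^{-iu\omega}\psi(u)\,du$. A function in $L^2(\R)$ is called \emph{analytic} if its Fourier transform vanishes almost everywhere on $(-\infty,0)$. Such a function belongs to the Hardy space of the upper half-plane. Unless it is zero, it is therefore nonzero almost everywhere.

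\begin{Assumption}\label{a:psi}
The wavelet $\psi\in L^1(\R)\cap L^2(\R)$ is analytic and nonzero.
\end{Assumption}

In \cite{LSW}, $|\widehat\psi|$ is also assumed to be unimodal. That condition defines the center frequency and is not used in the independence results there. We do not impose it.

\begin{Assumption}\label{a:L}
The process $\{L(u)\mid u\in\R\}$ is a real L\'evy process, not identically zero, with $\E|L(1)|<\infty$ and $\E L(1)=0$.
\end{Assumption}

The exponent of $L$ has the form
\[
\Lambda(\xi)=-\frac{\sigma^2\xi^2}{2}+\int(e^{i\xi x}-1-i\xi x)\,\nu(dx),
\qquad \int\min(|x|,x^2)\,\nu(dx)<\infty,
\]
and $L$ is Gaussian exactly when the L\'evy measure $\nu$ vanishes. The integral $\int k\,dL$ is defined for $k\in L^1\cap L^2$, and for all $k\in L^2$ if $L$ has finite variance. It is linear in $k$, and for real $k$ it satisfies \cite{RR}
\begin{equation}\label{e:cf}
\E\exp\Big(i\int k\,dL\Big)=\exp\int_\R\Lambda(k(u))\,du .
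\end{equation}
For complex $k$, the variable $\int\overline k\,dL$ is thus infinitely divisible. Its L\'evy measure is the image of $\nu(dx)\,du$ under $(x,u)\mapsto x\overline{k(u)}$, restricted to $\Cx\setminus\{0\}$.

The AWT of the white noise $dL$, and its phase, are
\[
W(t,s)=\int_\R\overline{\psi_{t,s}(u)}\,dL(u),\qquad \Theta(t,s)=\arg W(t,s),
\]
where $\psi_{t,s}(u)=s^{-1/2}\psi((u-t)/s)$. A complex random vector is \emph{circularly symmetric} if multiplication by $e^{i\theta}$ preserves its law for every $\theta$. A measure on $\Cx^n$ is \emph{torus-invariant} if it is preserved when the $n$ coordinates are rotated separately.

Given distinct points $(t_1,s_1),\dots,(t_n,s_n)$ and a function $b$ on $\R$, set
\[
\gamma_j(u)=\frac{u-t_j}{s_j},\qquad \vec b(u)=\big(b(\gamma_1u),\dots,b(\gamma_nu)\big).
\]
Let $\mu_\psi$ be the image of Lebesgue measure under $\vec\psi$, restricted to $\Cx^n\setminus\{0\}$.

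\begin{Lemma}\label{l:basic}
Let Assumptions \ref{a:psi} and \ref{a:L} hold.

(a) If $k\ne0$ is analytic and $\int\overline k\,dL$ is defined as above, then its law has no atoms and is not carried by a line through the origin.

(b) If $\mu_\psi$ is torus-invariant, then the phases $\Theta(t_j,s_j)$, $1\le j\le n$, are i.i.d.\ uniform and are jointly independent of $(|W(t_j,s_j)|)_{1\le j\le n}$.
\end{Lemma}

This is proved in Section \ref{s:basic}. By (a), the phases are almost surely well defined.

\section{Main results}\label{sec:main}

\subsection{Exact independence on a finite set of points}

\begin{Proposition}\label{p:exist}
Let $(t_1,s_1),\dots,(t_n,s_n)$ be distinct points of $\R\times(0,\infty)$. Let $\rho\geq0$ be a nonzero continuous function with compact support, and let $N\in\mathbb N$ and $\varepsilon>0$. There is a bounded continuous $\psi$ that satisfies Assumption \ref{a:psi} and
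\begin{equation}\label{e:env}
\int_\R(1+|u|)^N\,\big|\,|\psi(u)|-\rho(u)\big|\,du<\varepsilon,
\end{equation}
and for which $\mu_\psi$ is torus-invariant. Consequently, for every $L$ satisfying Assumption \ref{a:L}, the $n$ phases $\Theta(t_j,s_j)$ are i.i.d.\ uniform and are jointly independent of the $n$ magnitudes $|W(t_j,s_j)|$.
\end{Proposition}

With this wavelet, every statistic of the $n$ phases has a null distribution that does not depend on $L$. Every phase-amplitude index built from these coefficients has an exact conditional null distribution, obtained by redrawing the phases uniformly.

\begin{Remark}\rm
The coefficients themselves remain dependent. If $0<\int x^4\nu(dx)<\infty$, then torus invariance and \eqref{e:cf} give, for $j\ne l$,
\[
\operatorname{Cov}\big(|W(t_j,s_j)|^2,|W(t_l,s_l)|^2\big)
=\int x^4\nu(dx)\int_\R|\psi_{t_j,s_j}|^2|\psi_{t_l,s_l}|^2\,du>0 .
\]
By \eqref{e:env}, the $n$ wavelets may overlap heavily.
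\end{Remark}

The proof, in Section \ref{s:exist}, is iterative. At each stage we add a small oscillation, which smooths the asymmetric part of $\mu_\psi$. Analyticity allows us to write the smoothed asymmetry as a signed mixture of circular steps. We then cancel it with short wave packets placed far from the origin.

\subsection{Phase locking across distant scales}

The wavelet in Proposition \ref{p:exist} depends on the chosen points. The next result shows that it must.

\begin{Proposition}\label{p:lock}
Let Assumptions \ref{a:psi} and \ref{a:L} hold, with $\psi$ bounded and continuous and $\nu\ne0$. Fix $t_*$ with $\psi(t_*)\neq0$, and put
\[
X=\cos\big(2\Theta(0,1)+2\arg\psi(t_*)\big).
\]
Then $\E X<1$, whereas
\[
\lim_{t\to t_*,\ s\to0}\ \sup_{r>0}\ \E\big[X\,\big|\,|W(t,s)|>r\big]=1 .
\]
In particular, $|W(t,s)|$ and $\Theta(0,1)$ are dependent for all $(t,s)$ near $(t_*,0)$.
\end{Proposition}

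The jumps of $L$ may be bounded and symmetric, and $L$ may have an arbitrarily strong Gaussian component. The proof is given in Section \ref{s:lock}. Dyadic points accumulate at every $(t_*,0)$, and in the Gaussian case independence follows from joint circular symmetry as in \cite{LSW}. We thus obtain a converse to \cite[Corollary 7]{LSW}.

\begin{Corollary}\label{c:dyadic}
Let Assumptions \ref{a:psi} and \ref{a:L} hold, with $\psi$ bounded and continuous. Then $|W(2^{-j}l,2^{-j})|$ is independent of $\Theta(0,1)$ for each $j\geq1$ and $l\in\mathbb Z$ if and only if $L$ is Gaussian.
\end{Corollary}

\subsection{Regular wavelets and colored noise}

Under a mild smoothness condition, one coefficient already reveals that the noise is not Gaussian.

\begin{Proposition}\label{p:rigid}
Let $L$ satisfy Assumption \ref{a:L}, with finite variance and $\nu\ne0$. Let $k\in L^2(\R)$ be nonzero, analytic, bounded and continuous, and suppose that
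\begin{equation}\label{e:half}
\int_0^\infty\omega\,|\widehat k(\omega)|^2\,d\omega<\infty .
\end{equation}
Then $\int\overline k\,dL$ is not circularly symmetric. If $L(1)$ has moments of all orders, then the magnitude and the phase of $\int\overline k\,dL$ are dependent.
\end{Proposition}

In particular, no wavelet given by Proposition \ref{p:exist} lies in the Sobolev space $H^{1/2}$. For colored noise, the filter supplies the smoothness.

\begin{Corollary}\label{c:color}
Let $\psi$ satisfy Assumption \ref{a:psi}, and let $L$ be as in Proposition \ref{p:rigid}.

(a) If $\psi\in H^{1/2}$ is bounded and continuous, no $W(t,s)$ is circularly symmetric.

(b) Let $\Phi(u)=\int h(u-v)\,dL(v)$ with $h\in L^2(\R)$ real and nonzero, and let $W_\Phi(t,s)=\int\Phi\,\overline{\psi_{t,s}}\,du$. The scales at which $W_\Phi(t,s)$ is not the zero variable form a set of positive measure. For almost every $s$ in this set and every $t$, $W_\Phi(t,s)$ is not circularly symmetric.

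If $L(1)$ has moments of all orders, then in both cases the phase at such a point $(t,s)$ and the magnitude at $(t',s')$ are dependent for all $(t',s')$ near $(t,s)$.
\end{Corollary}

Sections \ref{s:rigid} and \ref{s:color} contain the proofs. Finite variance cannot be replaced in (a) by a moment of any order below two.

\begin{Example}\rm
Let $L$ be symmetric $\alpha$-stable, where $\alpha=p/q\in(1,2)$ and $p,q\in\mathbb N$. Take $\psi(u)=(\sin u/u)^{2q}e^{2ipu}$, whose spectrum lies in $[2p-2q,2p+2q]$. By \eqref{e:cf}, $W(0,1)$ is circularly symmetric provided that
\[
\int_\R(\sin u/u)^{2p}\,|\cos(2pu+\theta)|^\alpha\,du
\]
does not depend on $\theta$. This holds because the first factor has spectrum in $[-2p,2p]$, while the frequencies of the second are multiples of $4p$.
\end{Example}

\section{Conclusion}\label{sec:con}

For white L\'evy noise with finite mean, the independence of AWT magnitudes and phases can be made exact and joint on any finite set of points. With a bounded continuous wavelet, it characterizes Gaussian noise on the dyadic grid. Our construction is an existence result for the continuous-time transform. It gives neither a unimodal spectrum nor pointwise decay, since the wavelet is localized only in the sense of \eqref{e:env}. We do not know whether it extends to finitely many scales and an infinite lattice of times. The impossibility results use the linear structure of the noise, and some such restriction is needed: multiplying a Gaussian noise by an independent random constant preserves circular symmetry.

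\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma \ref{l:basic}}\label{s:basic}

(a) For $c\in\Cx\setminus\{0\}$, the function $\Re(c\overline k)$ is nonzero, because $k$ and $\overline k$ have disjoint spectra. Its integral against $dL$ has a nonzero Gaussian part or a nonzero L\'evy measure, so it is not almost surely zero. This excludes lines through the origin, and also atoms when $\nu=0$. When $\nu\ne0$, the L\'evy measure of $\int\overline k\,dL$ is infinite, since $k\neq0$ almost everywhere. An infinitely divisible law with infinite L\'evy measure has no atoms \cite[Theorem 27.4]{Sato}.

(b) By \eqref{e:cf}, for $\xi\in\Cx^n$,
\[
\E\exp\Big(i\Re\sum_j\xi_jW(t_j,s_j)\Big)
=\exp\int\Lambda\Big(\Re\sum_js_j^{-1/2}\xi_j\overline{z_j}\Big)\mu_\psi(dz).
\]
Hence the law of the coefficient vector is torus-invariant. It is therefore unchanged when the coordinates are multiplied by independent uniform points of the unit circle. Almost surely no coordinate vanishes, and the claim follows. \qed

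\subsection{Proof of Proposition \ref{p:exist}}\label{s:exist}

We use the following classical result.

\medskip
\noindent{\bf Kohn's Theorem} \cite{Kohn}. {\it If $\alpha$ is a $\overline\partial$-closed $(0,1)$-form that is smooth on a closed ball in $\Cx^n$, then $\alpha=\overline\partial v$ for some function $v$ smooth on that closed ball.}
\medskip

Realizing successive circular steps by faster and faster oscillations is a standard device in the theory of analytic martingales; see \cite{BS}. The coefficients in Step 3 are a form of the counting numbers of Kikuchi \cite{Kik}.

Index the coordinates of $\Cx^n$ by $\mathcal G=\{\gamma_1,\dots,\gamma_n\}$, and let $\Ball_R$ be the closed Euclidean ball of radius $R$ about the origin. Constants $C$ depend only on $\mathcal G$ and $N$. For a real Lipschitz function $\varphi$ on $\Cx^n$, let $\varphi^\circ$ be its average over separate rotations of the coordinates. For $b\in L^1(\R)$, define
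\[
D_b(\varphi)=\int_\R(\varphi-\varphi^\circ)(\vec b(u))\,du,\qquad
d(b)=\sup_{\Lip(\varphi)\le1}|D_b(\varphi)| .
\]
The integral converges because $\varphi-\varphi^\circ$ vanishes at the origin, and
\begin{equation}\label{e:L1}
|D_{b_1}(\varphi)-D_{b_2}(\varphi)|\le C\Lip(\varphi)\|b_1-b_2\|_{L^1}.
\end{equation}
If $d(\psi)=0$, then $\mu_\psi$ is torus-invariant. Let $\mathcal Z$ be the space of smooth real Lipschitz functions with $\varphi^\circ=0$. These functions vanish at the origin.

Suppose that functions $b_i$ are uniformly bounded and have a common compact support. Mollification and the Arzel\`a--Ascoli theorem give
\begin{equation}\label{e:AA}
\limsup_i d(b_i)\le 2\sup_{\varphi\in\mathcal Z,\ \Lip(\varphi)\le1}\ \limsup_i|D_{b_i}(\varphi)| .
\end{equation}

An integer $M\ge N+2$, depending only on $n$ and $N$, will be fixed in Step 4. Let $\mathcal A$ be the space of rational functions that are $O(|u|^{-M})$ at infinity and have no pole in the closed upper half-plane. Its elements are analytic. Put $\|b\|_*=\sup_{u\in\R}|u+i|^M|b(u)|$. We call a sequence of continuous functions \emph{admissible} if it is uniformly bounded, has a common compact support, and its $\|\cdot\|_*$-distance to $\mathcal A$ tends to zero. Admissibility is preserved by sums and by composition with an increasing affine map.

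\medskip
\noindent{\bf Step 1: Oscillations.} Let $B(u)=(u-i)/(u+i)$. We need two facts.

First, $(aB^\ell)_{\ell\ge1}$ is admissible for every $a\in C_c(\R)$. Indeed, $B$ is a homeomorphism from $\R\cup\{\infty\}$ to the unit circle $\mathbb T$. So $(u+i)^Ma(u)$ is uniformly approximable by $P(B(u))$ with $P$ a Laurent polynomial, and $(u+i)^{-M}P(B)B^\ell\in\mathcal A$ for large $\ell$.

Second, if $F\in C_c(\R\times\mathbb T^n)$ and $d\zeta$ is normalized Haar measure, then
\begin{equation}\label{e:equi}
\lim_{\ell\to\infty}\int_\R F\big(u,B(\gamma_1u)^\ell,\dots,B(\gamma_nu)^\ell\big)\,du=\int_\R\int_{\mathbb T^n}F(u,\zeta)\,d\zeta\,du .
\end{equation}
It suffices to check this for $F=a(u)\prod_j\zeta_j^{m_j}$ with $(m_j)\ne0$. The function $B\circ\gamma_j$ has its zero at $t_j+is_j$, and these points are distinct. Thus $\prod_j(B\circ\gamma_j)^{m_j}=e^{i\vartheta}$, where $\vartheta$ is real-analytic and nonconstant. The image of $a(u)\,du$ under $\vartheta$ is absolutely continuous, so the Riemann--Lebesgue lemma applies. The same argument shows that $B^\ell$ alone equidistributes on $\mathbb T$.

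\medskip
\noindent{\bf Step 2: The smoothed asymmetry.} Let $P_1,\dots,P_{n^2}$ be the operators $\partial_j\overline\partial_j$ together with the real and imaginary parts of $\partial_j\overline\partial_l$ for $j<l$. They commute with the scalar rotations $z\mapsto e^{i\theta}z$.

The operator $i\partial\overline\partial$ maps the real smooth functions on $\Ball_1$ onto the closed real smooth $(1,1)$-forms on $\Ball_1$. To see this, write such a form as $d\alpha$ with $\alpha$ real, and use Kohn's theorem to write $\alpha^{0,1}=\overline\partial v$. Then $d\alpha=i\partial\overline\partial(2\Im v)$. By the open mapping theorem for Fr\'echet spaces and by scaling, there is an integer $m=m(n)\ge2$ with the following property. For $1\le R\le2$ and real smooth $\varphi$, some real pluriharmonic $h$, smooth on $\Ball_R$, satisfies
\begin{equation}\label{e:ddbar}
\|\varphi-h\|_{C^1(\Ball_R)}\le C\max_a\|P_a\varphi\|_{C^m(\Ball_R)} .
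\end{equation}

Now let $\psi\in\mathcal A$ with $|\vec\psi|\le R$. Then $D_\psi(\varphi)$ depends only on the restriction of $\varphi$ to $\Ball_R$. Every nonconstant holomorphic monomial in $\vec\psi$ has integral zero, by Cauchy's theorem. The function $h$ is a $C^1(\Ball_R)$-limit of real parts of holomorphic polynomials, so $D_\psi(h)=0$. By \eqref{e:ddbar} and the Hahn--Banach theorem,
\begin{equation}\label{e:HB}
D_\psi(\varphi)=\sum_aE_a(P_a\varphi),
\end{equation}
where the $E_a$ are real functionals on $C^m(\Ball_R)$ of norm at most $Cd(\psi)$.

Fix $0<\delta\le1$ and $r=2m+5$. Let $\kappa$ be the density of $\frac{\delta}{r\sqrt n}(\zeta^{(1)}+\dots+\zeta^{(r)})$, where the $\zeta^{(l)}$ are independent and uniform on $\mathbb T^n$. This density is torus-invariant, is supported in $\Ball_\delta$, and is a product of identical factors. It is of class $C^m$, because the Fourier transform of the uniform law on a circle is $O(|\xi|^{-1/2})$. Define $K\varphi=\kappa*\kappa*\varphi$, and note that $K$ maps $\mathcal Z$ into itself. Applying \eqref{e:HB} to $K\varphi$ gives
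\begin{equation}\label{e:q}
D_\psi(K\varphi)=\iint\varphi(w+z)\,q(w,z)\,dw\,dz,
\end{equation}
where
\[
q(w,z)=\sum_aE_a\big(\kappa(\cdot-w)\big)\,P_a\kappa(z).
\]
The function $q$ is continuous and is supported in $\Ball_{R+\delta}\times\Ball_\delta$. It satisfies
\begin{equation}\label{e:qprop}
q(w,e^{i\theta}z)=q(w,z),\qquad\int q(w,z)\,dz=0,\qquad \|q\|_\infty\le Cd(\psi)\,\delta^{-4n-m-2}.
\end{equation}

\medskip
\noindent{\bf Step 3: A counting identity.} A wave packet inserted into $\psi$ is seen by every coordinate of $\vec\psi$. We now account for these repeated appearances.

Let $\mathcal H=\{\gamma^{-1}\gamma'\mid\gamma,\gamma'\in\mathcal G\}$, and let $\dot g$ denote the slope of $g\in\mathcal H$. For $z\in\Cx^n$ and $S\subset\mathcal G$, let $z_S$ be $z$ with the coordinates outside $S$ set to zero. Define $z^g$ by $(z^g)_\gamma=z_{\gamma g}$ if $\gamma g\in\mathcal G$, and $(z^g)_\gamma=0$ otherwise. The operators
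\[
\mathcal T_S\varphi(z)=\sum_{g\in\mathcal H}\dot g\,\varphi\big((z_S)^g\big)
\]
map $\mathcal Z$ into itself. We claim that there are real numbers $c_S$, depending only on $\mathcal G$, such that
\begin{equation}\label{e:count}
\sum_{\emptyset\ne S\subset\mathcal G}c_S\,D_\psi(K\mathcal T_S\varphi)=D_\psi(K\varphi),\qquad\varphi\in\mathcal Z .
\end{equation}

By inclusion--exclusion, $\varphi=\sum_{\emptyset\neq A\subset\mathcal G}\varphi_A$, where
\[
\varphi_A(z)=\sum_{A'\subset A}(-1)^{|A\setminus A'|}\varphi(z_{A'}).
\]
The function $\varphi_A\in\mathcal Z$ depends only on the coordinates in $A$, and it vanishes when one of them is zero. So $\varphi_A((z_S)^g)$ equals $\varphi_A(z^g)$ if $Ag\subset S$, and is zero otherwise.

Suppose that $Ag\subset S$. By the product form of $\kappa$, the operator $K$ maps $z\mapsto\varphi_A(z^g)$ to $z\mapsto(K\varphi_A)(z^g)$. Moreover, $\vec\psi(v)^g$ and $\vec\psi(gv)$ agree on $A$. The substitution $u=gv$ therefore gives
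\[
D_\psi(K\mathcal T_S\varphi)=\sum_Ae(A,S)\,D_\psi(K\varphi_A),\qquad e(A,S)=\#\{g\in\mathcal H\mid Ag\subset S\}.
\]
Any affine $g$ with $Ag\subset S$ automatically lies in $\mathcal H$. Call two nonempty subsets of $\mathcal G$ equivalent if one is a right translate of the other. Then $e(A,S)$ depends only on the class of $A$. When $|A|\ge|S|$, it is nonzero exactly when $A$ and $S$ are equivalent. Restricted to class representatives ordered by size, the matrix $e$ is thus triangular with positive diagonal. Hence we can solve $\sum_Se(A,S)c_S=1$ for all $A$, taking $c_S=0$ off the representatives. This proves \eqref{e:count}.

\medskip
\noindent{\bf Step 4: One stage of the iteration.} Put $p=2n+m+2$ and $M=(p+1)(N+2)+1$. Choose $J\geq2$ so that every $\gamma\in\mathcal G$ and its inverse map $[-T,T]$ into $[-JT,JT]$ for all $T\ge1$. Let $T$ be large in terms of $\mathcal G$ and $N$, let $\delta=T^{-N-2}$, and let $1\le R\le2$. Suppose that $\psi\in\mathcal A$ satisfies
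\begin{equation}\label{e:H}
\sup_u|\vec\psi(u)|\le R,\qquad\sup_{|u|\ge T}|u|^M|\psi(u)|<1,\qquad d(\psi)\le T^{2-M}.
\end{equation}
We construct $\psi^+\in\mathcal A$ that satisfies \eqref{e:H} with $T^+=5J^6T$ and $R^+=R+3\delta$, and such that
\begin{equation}\label{e:inc}
\sup_{|u|\le T}|\psi^+-\psi|\le3\delta,\qquad\int_\R(1+|u|)^N|\psi^+-\psi|\,du\le C/T .
\end{equation}

\emph{(i) Smoothing.} Let $\chi_0,\chi_1:\R\to[0,1]$ be continuous. Take $\chi_0=1$ on $[-T,T]$ with support in $[-2T,2T]$, and $\chi_1=1$ on $[-2J^2T,2J^2T]$ with support in $[-3J^2T,3J^2T]$. Set $\phi=\chi_0\psi$, so that $\|\psi-\phi\|_{L^1}\le CT^{1-M}$. Consider
\[
b^0=\frac{\delta}{r\sqrt n}\,\chi_1\sum_{l=1}^{2r}B^{\ell_l}.
\]
The vector $\vec\phi+\vec b^{\,0}$ has norm at most $R+2\delta$ and is supported in $[-3J^3T,3J^3T]$.

Let $\ell_{2r},\dots,\ell_1$ tend to infinity in turn. By \eqref{e:equi}, in the limit each oscillation is replaced by an independent uniform point of $\mathbb T^n$. Let $\varphi\in\mathcal Z$. Where $\vec\phi(u)\neq0$, all $\chi_1(\gamma u)$ equal one, so the average of $\varphi(\vec\phi+\vec b^{\,0})$ over these uniform points is $K\varphi(\vec\phi(u))$. Where $\vec\phi(u)=0$, this average and $K\varphi(0)$ both vanish. Weak convergence of measures on a ball is metrizable, so a diagonal choice gives an admissible sequence $b^0_i$ with
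\begin{equation}\label{e:noise}
D_{\phi+b_i^0}(\varphi)\longrightarrow D_\phi(K\varphi),\qquad\varphi\in\mathcal Z.
\end{equation}

\emph{(ii) Wave packets.} For each $S$, let $\pi_S$ be the positive measure on $\Ball_{R+\delta}\times\Ball_\delta$ with density
\[
|c_S|\,\|q\|_\infty-c_S\,q(w,z).
\]
We omit those $S$ for which $\pi_S=0$. By \eqref{e:qprop}, the $w$-marginal of $\pi_S$ is uniform. The conditional law of $z$ given $w$ is circularly symmetric and is continuous in $w$. The total mass of all the $\pi_S$ is at most $Cd(\psi)\delta^{-p}\le CT^{-N-1}$.

Two distinct affine maps stay a positive distance apart near $+\infty$. So there is $\ell_*>0$, independent of the large number $T$, such that the images of $I=[4J^5T,4J^5T+\ell_*]$ under the maps in $\mathcal H$ are pairwise disjoint. These images lie outside $[-3J^3T,3J^3T]$. Choose disjoint closed intervals $I_S\subset I$ whose lengths are the masses of the $\pi_S$.

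Below, the distribution of a function on $I_S$ means the image of Lebesgue measure. All functions are continuous, vanish at the endpoints of $I_S$, and are extended by zero. Choose $a_i:I_S\to\Ball_{R+\delta}$ whose distributions converge to the $w$-marginal of $\pi_S$. This marginal is circularly symmetric. By Step 1, for sufficiently large $\ell_i$ the functions $w_i=a_iB^{\ell_i}$ have the same limiting distribution and have admissible coordinates.

Next, divide $I_S$ into short intervals on which $w_i$ is almost constant. On each of them, let $z_i$ take values in $\Ball_\delta$ and have approximately the corresponding conditional law. In this way the distribution of $(w_i,z_i)$ converges to $\pi_S$. The conditional laws are circularly symmetric, so the same is true of $(w_i,z_iB^{\ell_i'})$ for sufficiently large $\ell'_i$. Increasing $\ell_i'$ if necessary, we obtain functions
\[
F_i=w_i+z_iB^{\ell_i'}:I_S\to\Ball_{R+2\delta}
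\]
with admissible coordinates $F_{i,\gamma}$. Define the admissible sequence
\[
b_i^S=\sum_{\gamma\in S}F_{i,\gamma}\circ\gamma^{-1}.
\]
The term of index $\gamma'$ in $b_i^S(\gamma u)$ vanishes unless $u\in\gamma^{-1}\gamma'I_S$. By disjointness, $\vec b_i^{\,S}(gv)=(F_i(v)_S)^g$ for $v\in I_S$ and $g\in\mathcal H$, and $\vec b_i^{\,S}$ vanishes elsewhere. For $\varphi\in\mathcal Z$, it follows that
\begin{equation}\label{e:packet}
\begin{aligned}
D_{b_i^S}(\varphi)=\int_{I_S}\mathcal T_S\varphi(F_i(v))\,dv
&\longrightarrow\int\mathcal T_S\varphi(w+z)\,\pi_S(dw,dz)\\
&=-c_S\,D_\psi(K\mathcal T_S\varphi).
\end{aligned}
\end{equation}
The last equality uses \eqref{e:q}. The constant part of the density contributes nothing, because it is torus-invariant and $\mathcal T_S\varphi\in\mathcal Z$.

\emph{(iii) Cancellation.} Put $b_i=b_i^0+\sum_Sb_i^S$. The vectors $\vec\phi+\vec b_i^{\,0}$ and $\vec b_i^{\,S}$ have pairwise disjoint supports, so their contributions add. By \eqref{e:noise}, \eqref{e:packet} and \eqref{e:count},
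\[
D_{\phi+b_i}(\varphi)\longrightarrow D_\phi(K\varphi)-D_\psi(K\varphi),\qquad\varphi\in\mathcal Z .
\]
Since $K$ does not increase Lipschitz constants, \eqref{e:L1} and \eqref{e:AA} give
\[
\limsup_id(\psi+b_i)\le CT^{1-M}<(T^+)^{2-M}
\]
for large $T$. Also,
\[
|\vec\psi+\vec b_i|\le R+2\delta+\sqrt n\,T^{-M}<R^+ .
\]
The function $b_i$ vanishes for $|u|\ge T^+$ and is at most $2\delta$ in modulus on $[-T,T]$. Its weighted $L^1$ norm is at most $CT^N(\delta T+T^{-N-1})\le C/T$.

Choose $\widetilde b_i\in\mathcal A$ with $\|\widetilde b_i-b_i\|_*\to0$. For large $i$, the function $\psi^+=\psi+\widetilde b_i$ has all the required properties.

\medskip
\noindent{\bf Step 5: The limit.} By homogeneity we may assume that $|\vec\rho\,|\le1/2$. We may also assume that $\varepsilon<\int\rho$. Put $T_j=(5J^6)^jT_0$ and $\delta_j=T_j^{-N-2}$. Take $T_0$ so large that Step 4 applies, $\rho$ is supported in $(-T_0,T_0)$, $\sum_j3\delta_j\le1$, and $\sum_jC/T_j<\varepsilon/2$.

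By \eqref{e:equi} and \eqref{e:AA}, $d(\rho B^\ell)\to0$. Step 1 then gives $\psi_0\in\mathcal A$ that satisfies \eqref{e:H} with $T=T_0$ and $R=1$, and \eqref{e:env} with $\varepsilon/2$. Iterating Step 4 gives a sequence $\psi_j$, with radii that never exceed $2$.

By \eqref{e:inc}, the sequence converges locally uniformly and in the weighted $L^1$ norm. Its limit $\psi$ is bounded, continuous and analytic. It satisfies \eqref{e:env}, so it is nonzero. Finally, $d(\psi)=\lim_jd(\psi_j)=0$ by \eqref{e:L1}. Lemma \ref{l:basic}(b) completes the proof. \qed

\subsection{Proof of Proposition \ref{p:lock}}\label{s:lock}

We use the familiar principle that, in small time, a L\'evy process reaches a set with the fewest possible jumps; see \cite{Picard}. Write $W=W(0,1)$ and $H(z)=\cos(2\arg z+2\arg\psi(t_*))$. Lemma \ref{l:basic}(a) gives $\E X<1$. By dominated convergence,
\[
h(x):=\E H\big(W+x\overline{\psi(t_*)}\big)\longrightarrow1\qquad\text{as }|x|\to\infty.
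\]
Let $x_0=\sup\{|x|\mid x\in\operatorname{supp}\nu\}$ and $m_0=x_0\|\psi\|_\infty\in(0,\infty]$. Put $V=\sqrt s\,W(t,s)$.

\medskip
\noindent{\bf Step 1: Reduction to $k$ jumps.} Fix $0<a<m_0$ and an integer $k\geq1$, with $k=1$ if $m_0=\infty$. Let $g\ge0$ be bounded, continuous and nondecreasing, and let it vanish on $[0,(k-1)m_0+a]$. Here $(k-1)m_0$ is read as $0$ when $k=1$.

Record a jump of size $x$ at time $t+sy$ as the point $(x,y)$. These points form a Poisson process with intensity $s\,\nu(dx)\,dy$. Let
\[
\eta=\frac{a}{4(k+1)},\qquad\mathcal B=\{(x,y)\mid|x\psi(y)|>\eta\}.
\]
Since $\iint\min(|x\psi(y)|,|x\psi(y)|^2)\,\nu(dx)\,dy<\infty$, the set $\mathcal B$ has finite measure. Its measure is positive because $\eta<m_0$. Summing over the Poisson points in $\mathcal B$, write
\[
V=V'+\sum x\,\overline{\psi(y)},\qquad W=W'+\sum x\,\overline{\psi(t+sy)}.
\]
The pair $(V',W')$ is independent of these points. The variable $V'$ has mean and variance $O(s)$, and $W'=W$ with probability $1-O(s)$.

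The L\'evy measure of $V'$ is supported in $\{|z|\le\eta\}$. So each $Z\in\{\pm\Re V',\pm\Im V'\}$ satisfies
\[
\E e^{\tau Z}\le\exp\big(Cs(\tau+\tau^2e^{\tau\eta})\big),\qquad\tau>0.
\]
The right side stays bounded as $s\to0$ for $\tau=\log(1/s)/(2\eta)$. Markov's inequality gives
\[
\mathbb P(|V'|>a)=O(s^{a/(4\eta)})=O(s^{k+1}).
\]

If $\mathcal B$ contains fewer than $k$ points, then $g(|V|)>0$ requires $|V'|>a$. It contains more than $k$ points with probability $O(s^{k+1})$. Now condition on exactly $k$ points, and use the continuity of $\psi$ and the fact that $W$ has no atoms. As $(t,s)\to(t_*,0)$, we obtain
\[
\frac{k!}{s^k}\,\E[g(|V|)X]\longrightarrow\int_{\mathcal B^k}g(|\Sigma|)\,h(x_1+\dots+x_k)\prod_{j=1}^k\nu(dx_j)\,dy_j,
\]
where $\Sigma=\sum_jx_j\psi(y_j)$. The same holds with $X$ and $h$ replaced by $1$. Provided that $g(|\Sigma|)$ is not almost everywhere zero,
\begin{equation}\label{e:ratio}
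\frac{\E[g(|V|)X]}{\E[g(|V|)]}\longrightarrow\int h(x_1+\dots+x_k)\,dQ,
\end{equation}
where $Q$ is the probability measure on $\mathcal B^k$ with density proportional to $g(|\Sigma|)$.

Because $g(|V|)=\int1_{\{|V|>r\}}\,dg(r)$, the left side of \eqref{e:ratio} is at most the supremum in the proposition. It remains to show that, for any $A>0$, we can make $Q(|x_1+\dots+x_k|\le A)$ arbitrarily small by choosing $k$, $a$ and $g$.

\medskip
\noindent{\bf Step 2: Unbounded jumps.} If $m_0=\infty$, take $k=1$, $a=A\|\psi\|_\infty$ and $g(r)=\min((r-a)_+,1)$. Then $|x_1|>A$ holds $Q$-almost surely.

\medskip
\noindent{\bf Step 3: Bounded jumps.} If $m_0<\infty$, take $a=m_0/3$ and
\[
g(r)=\chi(r)\,I_0\big(\tau\min(r,km_0)\big).
\]
Here $I_0$ is the modified Bessel function. The function $\chi$ is continuous and nondecreasing, equals $0$ up to $(k-2/3)m_0$, and equals $1$ from $(k-1/3)m_0$ on. Under $Q$, each $|x_j\psi(y_j)|$ exceeds $m_0/3$, so $x_0/3\le|x_j|\le x_0$.

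Let $\widetilde Q$ be the probability measure on $\mathcal B^k$ with density proportional to
\[
I_0(\tau|\Sigma|)=\frac1{2\pi}\int_0^{2\pi}\prod_{j=1}^k\exp\big(\tau\Re(e^{i\theta}x_j\psi(y_j))\big)\,d\theta .
\]
This formula shows that $\widetilde Q$ is a mixture of laws under which the $k$ points are i.i.d. The essential supremum of $|\Sigma|$ is $km_0$, and $I_0(\tau r)/I_0(\tau r')\to0$ as $\tau\to\infty$ when $0\le r<r'$. Hence $\widetilde Q(\chi(|\Sigma|)=1)\to1$, and so $Q\le2\widetilde Q$ for large $\tau$.

Conditioning on $|x_j|\ge x_0/3$ for all $j$ preserves the i.i.d.\ property. Therefore
\[
Q(|x_1+\dots+x_k|\le A)\le2\sup\mathbb P(|\xi_1+\dots+\xi_k|\le A),
\]
where the supremum is over i.i.d.\ real variables with $x_0/3\le|\xi_j|\le x_0$. This supremum tends to zero as $k\to\infty$. If $|\E\xi_1|\ge x_0/6$, this follows from Chebyshev's inequality. Otherwise the variance is at least $x_0^2/12$, and it follows from the Berry--Esseen theorem. Choosing first $k$ and then $\tau$ completes the proof. \qed

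\subsection{Proof of Proposition \ref{p:rigid}}\label{s:rigid}

Let $W=\int\overline k\,dL$, and suppose that $W$ is circularly symmetric. We show that $f=k^2$ has a rotation-invariant distribution, and then that this is impossible. The passage to a radial counting function in Step 2 follows Bourdon \cite{Bou}.

\medskip
\noindent{\bf Step 1.} The L\'evy measure $\Pi$ of $W$ is rotation-invariant and has a finite second moment. For an integer $m\ne0$, put $A_m(\zeta)=\int_\R|k|^\zeta e^{2im\arg k}\,du$. For real $y$,
\[
0=\int|z|^{2+iy}e^{-2im\arg z}\,\Pi(dz)=A_m(2+iy)\int|x|^{2+iy}\,\nu(dx).
\]
The last integral is nonzero for small $|y|$. The function $A_m$ is holomorphic in $\Re\zeta>2$ and continuous up to the boundary. It vanishes on a boundary segment, so it vanishes identically. By uniqueness of Fourier transforms on $\R\times\mathbb T$, the image $\mu$ of Lebesgue measure under $f$ is rotation-invariant on $\Cx\setminus\{0\}$.

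\medskip
\noindent{\bf Step 2.} The function $f$ extends to a bounded function in the Hardy space $H^1$ of the upper half-plane. By \eqref{e:half} and the boundedness of $k$, we have $\iint|f'|^2<\infty$. Define
\[
\mathcal N(w)=\sum_{f(z)=w}\Im z,\qquad U(w)=\frac1{2\pi}\int_\R\log^+\frac{|f(u)|}{|w|}\,du .
\]
Let $\varphi\in C_c^\infty(\Cx\setminus\{0\})$. Since $f(z)\to0$ as $z\to\infty$ in $\Im z\ge\epsilon$, Green's formula gives
\[
\int_\R\varphi(f(u+i\epsilon))\,du=\iint_{\Im z>\epsilon}(\Im z-\epsilon)\,(\Delta\varphi)(f(z))\,|f'(z)|^2 .
\]
Letting $\epsilon\to0$ and changing variables, we find that $\Delta\mathcal N=\mu$ on $\Cx\setminus\{0\}$. Since $\mu$ is rotation-invariant, also $\Delta U=\mu$ there. Both functions vanish for $|w|>\|f\|_\infty$, so $\mathcal N=U$ almost everywhere.

\medskip
\noindent{\bf Step 3.} The integral over $w$ of the number of solutions of $f(z)=w$ equals $\iint|f'|^2$. So almost every $w$ has finitely many preimages, all of them simple. At such a point, $\mathcal N(w)$ is the sum of the imaginary parts of finitely many inverse branches of $f$, defined on a disk with rational center and radius.

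There are only countably many such disks and finite families of branches. Hence there is a harmonic function $G$, on a disk in $\{0<|w|<\|f\|_\infty\}$, that equals $U$ on a set of positive area. Almost every point of this set is a limit of other points of the set with the same modulus. At such points the angular derivative of $G$ vanishes. That derivative is harmonic, so it is identically zero, and $G=a+b\log|w|$.

Thus $U(r)=a+b\log r$ for infinitely many $r\in(0,\|f\|_\infty)$. However, the right derivative of $U$ with respect to $\log r$ is $-|\{|f|>r\}|/(2\pi)$. This is strictly increasing on that interval, because $f$ is continuous and integrable. A strictly convex function meets an affine function at most twice, which is a contradiction.

\medskip
\noindent{\bf Step 4.} Suppose that $L(1)$ has all moments. We have $\E W=0$. For $m\ge2$, the cumulant of $m$ copies of $W$ is a multiple of $\int\overline k^{\,m}du$, which vanishes because $k^m$ lies in the Hardy space $H^1$. So $\E W^m=0$ for all $m\ge1$. If $|W|$ and $\arg W$ were independent, then $\E e^{im\arg W}=0$ for all $m\geq1$. The phase would be uniform and $W$ would be circularly symmetric, which we have excluded. \qed

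\subsection{Proof of Corollary \ref{c:color}}\label{s:color}

For (a), apply Proposition \ref{p:rigid} to $k=\psi_{t,s}$. For (b), we have $W_\Phi(t,s)=\int\overline{k_{t,s}}\,dL$, where
\[
k_{t,s}(v)=\int_\R h(u-v)\,\psi_{t,s}(u)\,du .
\]
This kernel is square-integrable, analytic, bounded and continuous. It satisfies $|\widehat k_{t,s}(\omega)|^2=s|\widehat h(\omega)|^2|\widehat\psi(s\omega)|^2$, which does not depend on $t$. By Tonelli's theorem,
\[
\int_0^\infty\!\!\int_0^\infty\omega|\widehat k_{t,s}(\omega)|^2\,d\omega\,\frac{ds}s
=\int_0^\infty|\widehat h|^2\,d\omega\int_0^\infty|\widehat\psi|^2\,d\omega\in(0,\infty).
\]
So $k_{t,s}\neq0$ on a set of scales of positive measure, and \eqref{e:half} holds for almost every $s$. Proposition \ref{p:rigid} gives (b).

In both cases the coefficient is mean-square continuous in $(t,s)$. Suppose that the phase at $(t,s)$ were independent of the magnitude at each point of a sequence tending to $(t,s)$. It would then be independent of the magnitude at $(t,s)$. When $L(1)$ has all moments, this contradicts Proposition \ref{p:rigid}. \qed

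\begin{thebibliography}{99}

\bibitem{LO} J. M. Lilly and S. C. Olhede, ``On the analytic wavelet transform,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{Tort} A. B. L. Tort, R. Komorowski, H. Eichenbaum, and N. Kopell, ``Measuring phase-amplitude coupling between neuronal oscillations of different frequencies,'' \emph{J. Neurophysiol.}, vol. 104, 2010.

\bibitem{LSW} G.-R. Liu, Y.-C. Sheu, and H.-T. Wu, ``On random fields associated with analytic wavelet transform,'' arXiv:2508.10495, 2025.

\bibitem{Pic} B. Picinbono, ``On circularity,'' \emph{IEEE Trans. Signal Process.}, vol. 42, 1994.

\bibitem{KTK} M. A. Kramer, A. B. L. Tort, and N. J. Kopell, ``Sharp edge artifacts and spurious coupling in EEG frequency comodulation measures,'' \emph{J. Neurosci. Methods}, vol. 170, 2008.

\bibitem{UTS} M. Unser, P. D. Tafti, and Q. Sun, ``A unified formulation of Gaussian versus sparse stochastic processes, Part I: Continuous-domain theory,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.

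\bibitem{Sun} C. Sundberg, ``Measures induced by analytic functions and a problem of Walter Rudin,'' \emph{J. Amer. Math. Soc.}, vol. 16, pp. 69--90, 2003.

\bibitem{Bis} C. J. Bishop, ``Orthogonal functions in $H^\infty$,'' \emph{Pacific J. Math.}, vol. 220, pp. 1--31, 2005.

\bibitem{FGLQ} X. Fu, K. Guo, D. Li, and Y. Qiu, ``On the existence of independent inner functions,'' arXiv:2610.29198, 2026.

\bibitem{RR} B. S. Rajput and J. Rosi\'nski, ``Spectral representations of infinitely divisible processes,'' \emph{Probab. Theory Related Fields}, vol. 82, 1989.

\bibitem{Sato} K. Sato, \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Kohn} J. J. Kohn, ``Global regularity for $\overline\partial$ on weakly pseudo-convex manifolds,'' \emph{Trans. Amer. Math. Soc.}, vol. 181, 1973.

\bibitem{BS} S. Bu and W. Schachermayer, ``Approximation of Jensen measures by image measures under holomorphic functions and applications,'' \emph{Trans. Amer. Math. Soc.}, vol. 331, 1992.

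\bibitem{Kik} R. Kikuchi, ``A theory of cooperative phenomena,'' \emph{Phys. Rev.}, vol. 81, 1951.

\bibitem{Picard} J. Picard, ``Density in small time for L\'evy processes,'' \emph{ESAIM Probab. Statist.}, vol. 1, 1997.

\bibitem{Bou} P. S. Bourdon, ``Rudin's orthogonality problem and the Nevanlinna counting function,'' \emph{Proc. Amer. Math. Soc.}, vol. 125, pp. 1187--1192, 1997.

\end{thebibliography}

\end{document}
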